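# LEARNING IN FIRST-PRICE AUCTIONS: OVERBIDDING, INDEPENDENT BELIEFS AND THE TIME TO EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a repeated first-price auction with observed integer bids and fixed integer values. Each player best responds to a belief, and keeps his bid as long as it is optimal. Hon-Snir, Monderer and Sela proved that bounded recall and generalized fictitious play reach a pure equilibrium when bids are kept below values. We remove this restriction, as they conjectured, and extend their theorem to individual fictitious play and to risk-averse players. We also determine the worst-case time to equilibrium of standard fictitious play, for risk-neutral players who bid below their values after $e$ arbitrary initial stages. For a fixed number of players with values at most $V$, it is $\Theta(V^2(e+V))$.

*Journal of Economic Literature* Classification Numbers: C72, C73, D44, D83.

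**Contents.**

1. Introduction
2. The Repeated Auction
3. Learning Schemes
4. Stabilization: Main Theorem
5. The Time to Equilibrium
6. Removing Further Assumptions
7. Additional Remarks: Future Research
8. Proofs
9. References

## 1. Introduction.

This paper concerns bidders who meet repeatedly in a first-price auction of one item, observe all bids, and best respond to beliefs formed from the past. Values are fixed, and both values and bids are integers. Our starting point is the main theorem of Hon-Snir, Monderer and Sela [5], henceforth HMS. In it, every player is risk neutral and uses either a scheme with bounded recall or generalized fictitious play. The players obey two tie-breaking rules: $TB1$ tells a player to keep an optimal bid, and $TB2$ tells him to bid below his value. The conclusion is that the bids are eventually constant and form an equilibrium of the one-shot auction with commonly known values.

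We improve this theorem in three respects.

a) We drop $TB2$, as conjectured in Section 7 of HMS.

b) We allow any mixture of schemes from a larger class, and we allow risk aversion. The class contains individual fictitious play, whose convergence was left open in Section 6 of HMS.

c) We bound the time to equilibrium for standard fictitious play. Suppose that $n$ risk-neutral players obey $TB1$ and bid below their values after $e$ arbitrary initial stages. If $v_1\ge v_2$ are the two highest values, equilibrium is reached within $O(n\,v_1v_2(e+v_2))$ stages. For each fixed $n$ this order is attained with $v_1=v_2$.

Later research on this auction has concentrated on other learning rules and on limits of averages or of mixed actions.¹ Deng, Hu, Lin and Zheng [3] treat mean-based algorithms, which include fictitious play. They prove time-average convergence to equilibrium when at least two players share the highest value, and they leave the rate open. Ahunbay, Zheng and Lin [1] show that gradient ascent yields almost the second-price outcome in time average. Ipsen and Skoulakis [6] show that, with $k$ possible bids, optimal no-swap-regret learners bring the normalized average revenue to at least the second value minus $O(1/k+\varepsilon)$ in $O(k^5/\varepsilon^2)$ stages. All three papers exclude bids above value. Our conclusions concern exact equilibrium play at every late stage. To our knowledge, no polynomial bound was known for fictitious play in this auction.²

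Parts a) and b) form Theorem A in Section 4, and part c) is Theorem B and Proposition 1 in Section 5. Section 6 gives three counterexamples, one of which shows that the HMS conjecture is false for their theorem on belief convergence. Open problems appear in Section 7, and the main proofs in Section 8.

¹ See also Kolumbus and Nisan [8]. For fictitious play in Bayesian auctions, which we do not treat, see Heymann and Mertikopoulos [4].

² Fictitious play can need exponential time even in classes of games where it converges; see [2] and [12].

## 2. The Repeated Auction.

There are $n\ge2$ players, with positive integer values $v_1\ge v_2\ge\dots\ge v_n$. Bids are positive integers. The highest bidder wins and pays his bid, and ties are resolved by a fair lottery. Let $\omega(b,y)$ be the probability that the bid $b$ wins against the vector $y$ of rival bids. Player $i$'s utility is
$$u^i(b,y)=\varphi_i(v_i-b)\,\omega(b,y),$$
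where $\varphi_i$ is strictly increasing and concave, and $\varphi_i(0)=0$. He is *risk neutral* if $\varphi_i$ is the identity. An *equilibrium* is a pure Nash equilibrium of this game.

The auction is held at stages $t=1,2,\dots$ with the same values. The bid profile $x_t=(x^1_t,\dots,x^n_t)$ is observed after each stage.

## 3. Learning Schemes.

Player $i$ bids arbitrarily in the first $e_i\ge1$ stages, and we set $e=\max_i e_i$. At each stage $t>e_i$ he holds a belief $p^i_t$ about the vector of rival bids. He chooses $x^i_t$ to maximize the expected utility $E^i_t(b)$ under this belief. He *switches* at $t$ if $x^i_t\ne x^i_{t-1}$. The two rules of HMS are as follows.

**TB1:** At a stage $t>e_i$, Player $i$ does not switch if $x^i_{t-1}$ maximizes $E^i_t$.

**TB2:** A player with $v_i>1$ bids only below $v_i$.

We consider two kinds of schemes.

A scheme is *forgetful* if, along every path and for every $T$, the belief $p^i_t$ is for all large $t$ carried by vectors $y$ with $y^j\in\{x^j_T,\dots,x^j_{t-1}\}$ for every $j\neq i$.³ Nothing else is required of the probabilities. Every scheme with bounded recall is forgetful, whether it samples the rivals jointly or one by one. So is any scheme based on a window of observations whose starting point tends to infinity.

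A *block fictitious play* scheme is specified by a partition of the rivals into *blocks*, weights $w_1,w_2,\dots$ with $\inf_t w_t>0$, and, for each block $C$, a finite prior measure $\mu^C_0$ (possibly zero) on the bid vectors of $C$. Put
$$\mu^C_t=\mu^C_0+\sum_{r=1}^t w_r\,\delta_{x^C_r}.$$
The belief $p^i_{t+1}$ is the normalized product of the measures $\mu^C_t$. Different players may use different partitions, weights and priors.

With zero priors we obtain the following special cases.

- One block and non-decreasing weights give *generalized fictitious play* (GFP).
- One block and $w_t\equiv1$ give *fictitious play* (FP).
- Singleton blocks and $w_t\equiv1$ give *individual fictitious play* (IFP), the version used in [11]. Non-decreasing weights give its generalized form.

³ This is an exact-support variant of adaptive learning in the sense of Milgrom and Roberts [9].

**Lemma 3.1.** *Suppose that Player $i$ obeys $TB1$ and switches at $t>e_i$. If $x^i_{t-1}<v_i$, then $E^i_t(x^i_t)>0$ and $x^i_t<v_i$. If $x^i_{t-1}\ge v_i$, then $x^i_t<x^i_{t-1}$.*

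*Proof.* By $TB1$, $E^i_t(x^i_t)>E^i_t(x^i_{t-1})$. The function $E^i_t$ is non-negative below $v_i$. From $v_i$ on it is non-positive and non-increasing. Both assertions follow. □

The next lemma extends Lemma 3.2 of HMS.

**Lemma 3.2.** *Suppose that every scheme is forgetful or a block fictitious play scheme. If $x_t=x$ for all large $t$, then $x$ is an equilibrium.*

*Proof.* For both kinds of schemes $p^i_t(x^{-i})\to1$. For each fixed $b$, pass to the limit in $E^i_t(x^i)\ge E^i_t(b)$. □

## 4. Stabilization: Main Theorem.

**Theorem A.** *In the repeated auction of Section 2, let each player use a forgetful scheme or a block fictitious play scheme, together with $TB1$. Then, whatever the initial bids, there are an equilibrium $x$ and a stage $T_0$ such that $x_t=x$ for all $t>T_0$.*

Theorem A of HMS is the case of risk-neutral players who use bounded recall or GFP and also obey $TB2$. Their proof eliminates low bids one at a time and then distinguishes cases according to the values. We keep their comparison of two adjacent bids, but apply it only at the lowest bid that recurs among the players who never settle. This also handles a difficulty specific to IFP: the losers may go on reacting to one another after the winner has settled above their values.

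The limit price $\pi$ is at least $v_2-2$. Otherwise one of Players 1 and 2 is not the sole winner, and by concavity he gains by bidding $\pi+1$. If all bids are below values at some stage after $e$, they stay so by Lemma 3.1. Then $\pi\le v_2$, since Player 1 could lower any higher bid to $v_2$. With overbidding the price can be higher. For example, $(8,7)$ is an equilibrium for the values $(9,5)$.

## 5. The Time to Equilibrium.

Let
$$K=v_1v_2(e+v_2).$$

**Theorem B.** *Let all players be risk neutral and use FP with $TB1$. Assume that $x^i_{e+1}<v_i$ for every $i$.*

*(i) At every stage $t>9K$, the two highest bids are at least $v_2-3$.*

*(ii) There are an equilibrium $x$ and an absolute constant $C_0$ such that $x_t=x$ for all $t>C_0nK$.*

The assumption on stage $e+1$ follows from $TB2$ when all values exceed 1. It puts no restriction on the first $e$ stages.

**Proposition 1.** *For all $n\ge2$, $e\ge1$ and $V\ge6$, there is an instance of Theorem B with $v_1=v_2=V$ in which no equilibrium is played during the first $V^2(e+V)/84$ stages.*

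Thus, for fixed $n$ and values at most $V$, the worst-case time in the setting of Theorem B is $\Theta(V^2(e+V))$.

The proof of Theorem B starts from the improvement principle of Monderer and Sela [10], which implies that the second-highest bid never falls. We then follow a potential function as this bid rises. The potential sets the scores of Players 1 and 2 against the performance of a whole range of higher bids.⁴

⁴ Deviations spread over a range of bids are familiar from welfare bounds for auctions [13]. They are applied to the two highest-value bidders in [6]. Inequality (8.2) below is the step behind the "be the leader" argument of [7].

## 6. Removing Further Assumptions.

Example 2 of HMS shows that $TB1$ cannot be dropped from Theorem A. We show next that concavity cannot be dropped either, and that the restrictions on beliefs cannot be replaced by adaptivity alone.

**Example 1.** Two players have value 3 and a common increasing utility with $\varphi(0)=0$ and $\varphi(2)>2\varphi(1)$. Each best responds to the last bid of the other. The unique best response to 1 is 1, and to 2 it is 2. Hence the path $(1,2),(2,1),(1,2),\dots$ never settles.

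**Example 2.** Two risk-neutral players have values $(9,5)$, and $e_1=e_2=2$. Player 1 best responds to the last bid of Player 2. At stage $t$, Player 2 puts probability $1/(2t)$ on the first bid of Player 1, and the rest on his last bid. Both schemes are adaptive in the sense of conditions $AD1$–$AD3$ of HMS.

Let $x_1=(1,1)$ and $x_2=(5,4)$. For $t\ge3$, Player 2's unique best responses after the bids $3,4,5$ are $3,4,2$ respectively. The path therefore follows the cycle
$$(5,4),(5,2),(3,2),(3,3),(4,3),(4,4),(5,4),\dots$$
although $TB1$ and $TB2$ both hold.

Theorem B of HMS concerns two GFP players who obey $TB2$ but not necessarily $TB1$. It states that, for each $\varepsilon>0$, their beliefs eventually form an $\varepsilon$-equilibrium. HMS conjectured that this too holds without $TB2$. It does not.

**Example 3.** Two risk-neutral FP players have values $(9,5)$, with $e_1=e_2=1$ and $x_1=(5,4)$. For $T=1,40,40^2,\dots$, Player 2 bids 5 at the stages in $(T,10T]$ and 4 at the stages in $(10T,40T]$.

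Let $q$ be the past frequency of his bid 5. Player 1 expects $4-2q$ from the bid 5, expects 3 from the bid 6, and expects less than 3 from any other bid. So he always bids 5 or 6, and all the bids of Player 2 are best responses.

At the stages in $(3T,10T]$ we have $q\ge2/3$, so Player 1 bids 6. After $40T$ stages, the frequency of his bid 6 is therefore at least $7/40$, while $q\le1/4$. His empirical distribution then falls short of a best response by at least $7/80$, for every such $T$.

## 7. Additional Remarks: Future Research.

**Other time bounds:** Theorem B does not cover IFP with more than two players, general weights, or overbidding after stage $e$. We also do not know the exact dependence on $n$ in part (ii).

**Imperfect monitoring:** All our results use the observation of losing bids. We do not treat the problem, raised by HMS, in which only winning bids are announced.

## 8. Proofs.

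### Proof of Theorem A.

Call a player *restless* if he switches infinitely often. By Lemma 3.2 it suffices to show that nobody is restless. By Lemma 3.1 the path is bounded. Moreover, a restless player eventually bids below his value, and each of his late switches is to a bid with positive expected utility.

Since the path is bounded, the belief of a forgetful player is eventually carried by vectors in which each coordinate is a bid that the corresponding rival makes infinitely often. For a forgetful player, we call each single rival a block.

For a block $C$ of Player $j$, let $z^C_t=\max_{k\in C}x^k_t$. The block is *live* if $z^C_t<v_j$ infinitely often. Let $p^j_t[b]$ and $P^j_t(b)$ be the probabilities that $j$ assigns to the highest rival bid being equal to $b$ and at most $b$, respectively.

**Claim 1.** *Let $C$ be a block of $j$, and let $l<b$ be integers. Suppose that $z^C_t\le l$ finitely often and $z^C_t=b$ infinitely often. Then, for every $\varepsilon>0$, we have $P^j_t(l)\le\varepsilon\,p^j_t[b]$ for all large $t$.*

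*Proof of Claim 1.* If $j$ is forgetful, then eventually $P^j_t(l)=0$. Otherwise let $\Pi_t$ be the product of $\mu^{C'}_t(\max\le l)$ over the other blocks $C'$, divided by the normalizing constant of the belief. Then
$$P^j_{t+1}(l)=\mu^C_t(\max\le l)\,\Pi_t,\qquad p^j_{t+1}[b]\ge\mu^C_t(\max=b)\,\Pi_t .$$
The sequence $\mu^C_t(\max\le l)$ is bounded, while $\mu^C_t(\max=b)\to\infty$ because $\inf_t w_t>0$.

**Claim 2.** *Every restless player has a live block that contains a restless player.*

*Proof of Claim 2.* Let $j$ be restless, and suppose first that he is forgetful. If one of his blocks is not live, then eventually no bid has positive expected utility, which is impossible. If no rival is restless, then his belief is eventually constant, and $TB1$ stops him from switching. This proves the claim for such $j$.

Now let $j$ use block fictitious play, and suppose that no live block contains a restless player. Choose $T$ such that, after $T$, every live block $C$ repeats one vector $y^C$, and every other block has $z^C_t\ge v_j$. Put $Z_t=w_{T+1}+\dots+w_t$.

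For a live block, $\mu^C_t=\mu^C_T+Z_t\delta_{y^C}$. For any other block, the mass added after $T$ contributes nothing to the utility of a bid below $v_j$. Hence the unnormalized expected utility of each bid below $v_j$ is a polynomial in $Z_t$.

As $Z_t\to\infty$, the ranking of these finitely many bids is eventually fixed. By $TB1$, Player $j$ then stops switching, a contradiction.

We return to the theorem, and assume that some player is restless. Let $a$ be the minimum of $\liminf_t x^j_t$ over the restless players, and let $J$ be the set of restless players who attain it.

Fix $j\in J$, and omit his index from $E,P,p$ and $\varphi$. He switches to $a$ infinitely often, and $E_t(a)>0$ at the late ones among these stages. In particular $P_t(a)>0$ there. He also makes a higher bid infinitely often, so $d=v_j-a\ge2$.

Let $C$ be the block given by Claim 2, and let $c=\liminf_t z^C_t$. Then $a\le c\le v_j-1$.

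Suppose that $c>a$. We have
$$E_t(a)\le\varphi(d)P_t(a),\qquad E_t(c)\ge\varphi(1)\,p_t[c]/n .$$
By Claim 1 with $l=a$ and $b=c$, the bid $c$ is strictly better than $a$ at every late stage with $P_t(a)>0$. This is a contradiction, so $c=a$.

Let $\kappa=\varphi(d-1)/(d-1)>0$. By concavity, $\varphi(d)\le\kappa d$. A tie for the highest bid is won with probability between $1/n$ and $1/2$. Therefore
$$E_t(a+1)-E_t(a)\ \ge\ \kappa\Big(-P_t(a-1)+\frac{d-2}{2}\,p_t[a]+\frac{d-1}{n}\,p_t[a+1]\Big).\tag{8.1}$$
If $d\ge3$, apply Claim 1 with $l=a-1$ and $b=a$. It makes the right-hand side positive at every late stage with $P_t(a)>0$, which is again a contradiction.

Thus every member of $J$ has value $a+2$. He eventually bids only $a$ and $a+1$, and makes each of these bids infinitely often.

Consider $j$ and $C$ again. Since $c=a$, the restless members of $C$ belong to $J$, and its other members eventually bid at most $a$. Hence $z^C_t=a+1$ infinitely often. Claim 1 with $l=a-1$ and $b=a+1$, together with (8.1), gives $E_t(a+1)\ge E_t(a)$ for all large $t$. By $TB1$, Player $j$ then never switches from $a+1$ to $a$. This contradicts his being restless. □

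### Proof of Theorem B.

By Lemma 3.1, all bids after stage $e$ are below values. Let $\pi_t$ be the highest bid at stage $t$, let $s_t$ be the second-highest bid (counting multiplicity), and let $m^i_t=\max_{j\ne i}x^j_t$. Define the *scores*
$$U^i_t(b)=\sum_{r=1}^t u^i(b,x_r^{-i}),\qquad U^i_t=\max_b U^i_t(b).$$
For $t\ge e$ we have $U^i_t=U^i_t(x^i_{t+1})$. Consequently,
$$U^i_t-U^i_{t-1}\le u^i(x^i_{t+1},x^{-i}_t)\qquad(t>e).\tag{8.2}$$

**Claim 3.** *For $t>e$ we have $s_t\le s_{t+1}\le v_2-1$. If $x_t$ is an equilibrium, then $x_{t+1}=x_t$.*

*Proof of Claim 3.* If $i$ switches at $t+1$, then $U^i_t(x^i_{t+1})>U^i_t(x^i_t)$ by $TB1$, whereas $U^i_{t-1}(x^i_{t+1})\le U^i_{t-1}(x^i_t)$. Subtracting gives the improvement principle,
$$u^i(x^i_{t+1},x^{-i}_t)>u^i(x_t)\ge0 .$$
So nobody switches away from an equilibrium, and every switch is to a bid of at least $m^i_t\ge s_t$. The two highest bidders at $t$ therefore bid at least $s_t$ at $t+1$. Finally, only Player 1 can bid $v_2$ or more.

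Fix a horizon $T>e$. For each integer $s\le v_2-1$, put
$$\tau_s=e+\#\{t\in(e,T]:s_t\le s\},\qquad I_s=(\tau_{s-1},\tau_s].$$
We call $I_s$ *level* $s$. It consists of the stages in $(e,T]$ with $s_t=s$, and it is empty for $s\le0$. When $s$ is understood, write
$$\beta=v_2-s,\qquad\alpha=v_1-s,\qquad\Delta=v_1-v_2 .$$

At a stage of $I_s$, a bid below $s$ earns nothing, and there are two possibilities. Either $\pi_t=s$ and every player has $m^i_t=s$, or there is a sole winner. In the latter case he has $m^i_t=s$, and all the other players have $m^i_t>s$.

For $t\in I_s$ and $i\in\{1,2\}$, let
$$\chi^i_t=\max\{u^i(s,x_t^{-i}),\,u^i(x_t)\}.$$
Note that $\chi^i_t=0$ when $m^i_t>s$.

**Claim 4.** *For $i\in\{1,2\}$,*
$$U^i_{\tau_s}\le U^i_{\tau_{s-1}}+v_1+\sum_{t\in I_s}\chi^i_t .$$

*Proof of Claim 4.* We may assume that $I_s$ is not empty. Suppose that $i$ bids at most $s$ at some stage of $I_s$, and let $t'$ be the last such stage. Then
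$$U^i_{t'-1}=U^i_{t'-1}(x^i_{t'})\le U^i_{\tau_{s-1}}+\sum_{\tau_{s-1}<t<t'}\chi^i_t .$$
For $t'\le t<\tau_s$, Player $i$ is the sole winner at stage $t+1$. So (8.2) gives
$$U^i_t-U^i_{t-1}\le v_i-x^i_{t+1}\le\chi^i_{t+1}.$$
The increment at stage $\tau_s$ is at most $v_1$. Adding these estimates proves the claim. If there is no stage $t'$, the second estimate applies to all $t\in I_s$ other than $\tau_s$, and the claim follows in the same way.

For real $y$, let $M^i_t(y)=\#\{r\le t:m^i_r\le y\}$. For $i\in\{1,2\}$, define the *reduced score*
$$R^i_s(t)=U^i_t-(v_i-v_2)M^i_t(s).$$
It is non-increasing in $s$. The bid $b+1$ has score at least $(v_i-b-1)M^i_t(b)$. Hence, for integers $0\le s\le b\le v_2-1$,
$$R^i_s(t)\ge(v_2-b-1)M^i_t(b)\ge0.\tag{8.3}$$
Subtract $v_i-v_2$ from $\chi^i_t$ at each stage with $m^i_t=s$. Claim 4 then yields
$$R^i_s(\tau_s)\le R^i_s(\tau_{s-1})+v_1+\sum_{t\in I_s}\rho^i_t,\tag{8.4}$$
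where
$$\rho^i_t=\begin{cases}\beta/2&\text{if }\pi_t=s,\\ \max\{\beta/2,\ v_2-\pi_t\}&\text{if $i$ is the sole winner},\\ 0&\text{otherwise.}\end{cases}$$

**Claim 5.** *For $0\le s\le v_2-4$ we have $R^1_s(\tau_s)\le16K/\beta$ and $\tau_s\le33K/\beta$.*

*Proof of Claim 5.* Put $c=s+\beta/2$, and define the potential
$$F^i_s(t)=R^i_s(t)-\int_s^{c}M^i_t(y)\,dy,\qquad F_s=F^1_s+F^2_s .$$

*Within a level.* A stage $t\in I_s$ adds $(c-m^i_t)_+$ to the integral of Player $i$. If $\pi_t=s$, the two integrals together gain $\beta$. If Player 1 or Player 2 is the sole winner, they gain
$$\beta/2+(c-\pi_t)_+=\max\{\beta/2,\ v_2-\pi_t\}.$$
Otherwise $\rho^1_t=\rho^2_t=0$. In every case the gain is at least $\rho^1_t+\rho^2_t$. By (8.4),
$$F_s(\tau_s)\le F_s(\tau_{s-1})+2v_1.\tag{8.5}$$

*From one level to the next.* Fix the time and the player, and omit both from the notation. When $s$ rises by 1, $c$ rises by $1/2$. Hence
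$$F_{s+1}\le F_s+M(s)-\tfrac12M(c).$$
On the other hand, by (8.3),
$$F_s\ge(\beta-1)M(s)-M(s)-(\beta/2-1)M(c)=(\beta-2)\big(M(s)-\tfrac12M(c)\big).$$
Combining the two inequalities, and summing over the two players, we obtain
$$(\beta-2)F_{s+1}(t)\le(\beta-1)F_s(t).\tag{8.6}$$

Let $H_s=(v_2-s-1)F_s(\tau_s)$. By (8.5) at level $s+1$ and by (8.6),
$$H_{s+1}\le H_s+2v_1(v_2-s-2).$$
Also $H_0\le2v_1v_2e$. Therefore, for $0\le s\le v_2-4$,
$$H_s\le2v_1v_2e+v_1v_2^2\le2K .$$

*The potential bounds the reduced scores.* Let $k=\lfloor\beta/2\rfloor\ge2$. By (8.3), for either parity of $\beta$,
$$\int_s^cM^i_t(y)\,dy\le R^i_s(t)\int_s^c\frac{dy}{v_2-\lfloor y\rfloor-1}=R^i_s(t)\sum_{l=k}^{2k-1}\frac1l\le\frac56R^i_s(t).$$
The last step holds because the sum decreases in $k$. Thus $F^i_s\ge R^i_s/6\ge0$, and
$$R^1_s(\tau_s)\le\frac{12K}{\beta-1}\le\frac{16K}{\beta}.$$

*The reduced score bounds the time.* Write $R=R^1_s(\tau_s)$. If $\Delta=0$, the bid $v_2-1$ earns Player 1 at least $1/2$ at each stage of $(e,\tau_s]$, since at most one rival bids above $s$. So $\tau_s-e\le2R$.

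If $\Delta\ge1$, the bid $v_2$ earns him $\Delta$ at each of these stages. Using (8.3) with $b=s$,
$$\Delta(\tau_s-e)\le U^1_{\tau_s}=R+\Delta M^1_{\tau_s}(s)\le R+\Delta R/3 .$$
Again $\tau_s-e\le2R$. Since $e\le K/\beta$, the claim follows.

Part (i) is trivial if $v_2\le4$. Otherwise Claim 5 gives $\tau_{v_2-4}\le9K$ for every horizon $T$, which proves it.

For part (ii), let $T>e$ be a stage at which $x_T$ is not an equilibrium. By Claim 3, no stage in $(e,T]$ is an equilibrium, and it suffices to show that $T=O(nK)$. Three levels remain, with $\beta=3,2,1$. For these levels put
$$G_s=v_1+\max\{R^1_s(\tau_{s-1}),\ U^2_{\tau_{s-1}},\dots,U^n_{\tau_{s-1}}\}.$$
We have
$$G_{v_2-3}\le34K,\qquad G_{s+1}\le2G_s+3|I_s|.\tag{8.7}$$

To see the first inequality, let $t=\tau_{v_2-4}$. If $v_2\le3$, then $t=e$ and all scores are at most $v_1e\le K$. Otherwise $R^1_{v_2-3}(t)\le4K$ by Claim 5. For $j\ge2$, a bid $b\ge v_2-3$ has score at most $3t\le27K$. A bid $b\le v_2-4$ has score at most
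$$(v_2-b)M^j_t(b)\le(v_2-b)\tau_b\le33K .$$
The second inequality follows from (8.4) and from the fact that, at these levels, no bid earns a player $j\ge2$ more than 3 per stage.

We need two further facts. First, let $i\in\{1,2\}$ and $s<b\le v_2$. Then $U^i_{\tau_{s-1}}(b)\ge(v_i-v_2)M^i_{\tau_{s-1}}(s)$ and $U^i_{\tau_s}(b)\le U^i_{\tau_s}$. So Claim 4 gives
$$\sum_{t\in I_s}\big(u^i(b,x^{-i}_t)-\chi^i_t\big)\le G_s.\tag{8.8}$$
Denote the summand for $b=s+1$ by $A^i_t$. If $v_i-s\ge2$, then $A^i_t\ge0$. Indeed, either $\chi^i_t=0$, or $m^i_t=s$ and $\chi^i_t\le v_i-s-1$.

Second, a bid below $s$ earns nothing during $I_s$. Hence
$$\text{if $v_j\le v_2$, $t\in I_s$ and $x^j_t<s$, then }\ U^j_{t-1}=U^j_{t-1}(x^j_t)\le G_s.\tag{8.9}$$

**Claim 6.** *We have $|I_s|\le14G_s$ if $\beta\in\{2,3\}$, and $|I_s|\le(n+4)G_s$ if $\beta=1$.*

*Proof of Claim 6.* We may assume that $s\ge1$. Write $G=G_s$.

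**Case 1 ($\beta\in\{2,3\}$ and $\alpha\ge3$):** We have $A^1_t+A^2_t\ge1/2$ in each of the following situations.

- If $\pi_t=s$, then $A^1_t\ge(\alpha-1)-\alpha/2\ge1/2$.
- If $\pi_t=s+1$, some $i\in\{1,2\}$ is not the winner, and $A^i_t=(v_i-s-1)/2\ge1/2$.
- If $\pi_t\ge s+2$ and Player 1 wins, then $A^1_t\ge(\alpha-1)-\max\{\alpha/2,\alpha-2\}\ge1/2$.

By (8.8) there are at most $4G$ such stages.

At any remaining stage, $\beta=3$ and a rival of Player 1 wins with the bid $s+2$. Apply (8.8) with $i=1$ and $b=s+2$. The summand is at least $1/2$ at these stages, and at least $-1$ at the others. So there are at most $2(G+4G)=10G$ remaining stages.

**Case 2 ($\alpha=\beta=2$):** If $\pi_t=s+1$, then $A^1_t+A^2_t\ge1/2$ as before. Suppose that $\pi_t=s$ and that the set of highest bidders is not $\{1,2\}$. Then some $i\in\{1,2\}$ faces at least two rivals at $s$, so $A^i_t\ge1-2/3$. By (8.8), these two kinds of stages number at most $6G$.

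At any remaining stage, Players 1 and 2 bid $s$ and all the others bid less. Both are best responding. Since the profile is not an equilibrium, $n\ge3$ and $v_3>s$. The bid $s$ would earn Player 3 at least $1/3$ at each such stage. Applying (8.9) to Player 3 at the last of them shows that there are at most $3G+1$. In total, $|I_s|\le9G+1\le14G$.

**Case 3 ($\beta=1$):** Consider first the stages at which $\pi_t=s$ and some player with value $v_2$ bids below $s$. At each of them, the bid $s$ would earn every player with value $v_2$ at least $1/n$. Applying (8.9) at the last of them shows that there are at most $nG+1$.

At any other stage, all players with value at most $v_2$ are best responding. So if such a stage exists, then $\Delta\ge1$ and Player 1 is not best responding at it. Throughout the level $m^1_t=s$, his best payoff is $\Delta$, and $A^1_t\ge0$.

Let $k-1\ge1$ be the number of his rivals who bid $s$ at such a stage. If $\Delta=1$ and $k=2$, he must be bidding $s$ or $s+1$, and both bids are best responses. This case is therefore excluded. In every other case $(\Delta+1)/k\le\Delta-1/3$. His actual payoff is either $(\Delta+1)/k$ or at most $\Delta-1$. Hence $A^1_t\ge1/3$, and by (8.8) there are at most $3G$ such stages. This proves Claim 6.

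By (8.7) and Claim 6, each of $G_{v_2-3}$, $G_{v_2-2}$ and $G_{v_2-1}$ is at most $44^2\cdot34K$. Therefore
$$T=\tau_{v_2-4}+|I_{v_2-3}|+|I_{v_2-2}|+|I_{v_2-1}|\le C_0nK$$
for an absolute constant $C_0$. □

### Proof of Proposition 1.

Let Players 1 and 2 have value $V$, and let all other players have value 2. Let $e_i=e$ for every $i$, and let everybody bid 1 in the first $e$ stages. The players with value 2 then bid 1 forever. At stage $e+1$, the unique best response of Players 1 and 2 is the bid 2.

Suppose that these two players first bid $k$ after $L_k$ stages of lower bids, where $2\le k\le V-3$. After $h\ge1$ stages at $k$, the scores of $k$ and $k+1$ are
$$(V-k)(L_k+h/2)\qquad\text{and}\qquad(V-k-1)(L_k+h).$$
Bids below $k$ are strictly worse than $k$, and bids above $k+1$ are strictly worse than $k+1$. By $TB1$, both players stay at $k$ until $h>2L_k/(V-k-2)$, and then both move to $k+1$. Thus $L_2=e$, and
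$$L_{k+1}\ge L_k+1,\qquad L_{k+1}\ge\frac{V-k}{V-k-2}\,L_k .$$
Use the first inequality for $k<\lfloor V/2\rfloor$, and the second for the remaining $k$. With $d=\lceil V/2\rceil$, the product telescopes, and for $V\ge6$ we get
$$L_{V-2}\ge\big(e+\lfloor V/2\rfloor-2\big)\frac{d(d-1)}2\ge\frac{e+V}{7}\cdot\frac{V^2}{12}.$$
In each of the first $L_{V-2}$ stages, Players 1 and 2 tie at a bid of at most $V-3$. Such a profile is not an equilibrium. □
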